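# Rotational Ambiguity and Optimal Zero Designs for Generalized Latent Factor Models with Many Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $K$ orthogonal factors, $K(K-1)/2$ suitably placed zero loadings identify a generalized latent factor model. We ask what such zeros achieve statistically when $K$ is large, and where additional zeros should be placed. We consider Gaussian loadings and designs in which no item carries more than one prescribed zero. With the minimal number of zeros, the typical number of equivalent loading matrices is governed by a count of tournaments, and it reaches $\exp\{K^2/8+O(K\log K)\}$. With $m$ additional zeros, where $\log^2K\ll m\ll K^2/\log^2K$, the smallest sample size at which any design allows recovery of the factors in the linear model is
$$N=\exp\Big\{(1+o(1))\,\frac{\pi^2K}{\sqrt{48\,m}}\Big\}.$$
This is attained by a triangular design whose additional zeros taper linearly across the columns. The lower bound also covers logistic, probit and tobit models. In particular, a polynomial sample size requires on the order of $K^2/\log^2K$ zeros beyond those needed for identifiability.

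## 1 Introduction

Generalized latent factor models are widely used for binary, ordinal and continuous responses in psychology, education and economics. Their likelihood does not change when the factors and loadings are rotated together. A standard remedy is to specify that certain items do not load on certain factors.

Cui and Xu (2025) studied the minimal form of this remedy. Their condition IC$^{(1)}$ places $0,1,\dots,K-1$ zeros in the $K$ columns of the loading matrix. It ensures rotational identifiability and, for fixed $K$, supports consistent estimation and valid inference. Their Example 2 shows that the column counts $(1,1,1)$ can instead leave one spurious rotation. They name a diverging $K$ and over-identified designs as directions for further work.

These results suggest a design question. *Given $m$ zeros beyond the minimum, how should all the zeros be allocated, and how many observations does the best allocation need?*

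Two difficulties pull in opposite directions. Under IC$^{(1)}$, the factors are determined one after another, and errors are amplified along this chain. Spreading the zeros evenly removes the chain but creates spurious rotations, which a few additional zeros exclude only narrowly. The second difficulty is global, so it cannot be seen from the Hessian at the true parameters.

### 1.1 Overview of Contribution

We answer the question for designs with disjoint zero sets and Gaussian free loadings.

1. For every admissible minimal design, Theorem 1 determines the typical number of equivalent loading matrices up to a factor $K^{O(K)}$. The single spurious rotation at $K=3$ grows to about $e^{K^2/8}$ rotations for balanced or randomly placed zeros.
2. Theorem 2 gives a sample size lower bound that holds for every admissible design and every estimator.
3. Theorem 3 shows that an explicit design attains this bound, including the constant in the exponent.

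### 1.2 Related Work

Rotational uniqueness under prescribed loadings goes back to Anderson and Rubin (1956), Dunn (1973) and Jennrich (1978). Rubio-Ramírez et al. (2010) and Bacchiocchi and Kitagawa (2021) treat the parallel problem for structural vector autoregressions. Sturma et al. (2025) give graphical criteria for sparse factor models. The closest work on counting is Bacchiocchi and Kitagawa (2025), who give worst-case algebraic upper bounds on the number of equivalent parameters. Theorem 1 instead gives matching upper and lower bounds for the typical number of real solutions.

Chen et al. (2020) and Cui and Xu (2025, 2026) develop estimation theory under zero restrictions for a fixed number of factors. Exponential ill-conditioning of random triangular matrices was established by Viswanath and Trefethen (1998). Xiao et al. (2026) exhibit a rotation that is identifiable but hard to estimate in overcomplete independent component analysis. We know of no earlier sample size threshold, or optimal allocation, for zero restrictions with diverging $K$.

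Our proofs borrow three ideas. Counting real solutions by the area formula is standard in random real geometry (Edelman and Kostlan, 1995; Bürgisser and Lerario, 2020). The link between random determinants and permanents is from Godsil and Gutman (1981) and Barvinok (1999). The comparison of planted and null models follows Achlioptas and Coja-Oghlan (2008), and our optimization over subsystems is in the spirit of Mossel et al. (2023).

Section 2 introduces the model and the designs, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material.

**Notation.** Let $[K]=\{1,\dots,K\}$ and $d=K(K-1)/2$. The columns of $Q\in O(K)$ are $q_1,\dots,q_K$, and $dQ$ is Haar probability measure. The letter $C$ denotes absolute constants. Limits are taken as $K\to\infty$, and "w.h.p." means with probability tending to one, uniformly over the designs considered.

## 2 Model Setup and Identifiability Conditions

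### 2.1 Model Setup

We observe independent responses $Y_{ij}$, for $i\in[N]$ and $j\in[J]$, with densities $g_{ij}(\cdot\mid\lambda_j^\top f_i)$. The loading matrix $\Lambda\in\mathbb R^{J\times K}$ has rows $\lambda_j^\top$. The factor matrix $F\in\mathbb R^{N\times K}$ has rows $f_i^\top$ and satisfies $F^\top F=NI_K$. The *linear model* is $Y=F\Lambda^\top+W$, where $W$ has independent $\mathcal N(0,1)$ entries.

**Definition 1.** An estimator $\hat F\in\mathbb R^{N\times K}$ is *$\varepsilon$-accurate* if at least $(1-\varepsilon)K$ columns of $F$ each make an angle of squared sine at most $\varepsilon$ with some nonzero column of $\hat F$.

This allows sign changes, relabeling, and failure on a small fraction of the factors.

### 2.2 Zero Designs

Let $\mathcal A_r$ be the set of items whose loading on factor $r$ is fixed at zero. We assume throughout that $\mathcal A_1,\dots,\mathcal A_K$ partition $[J]$. Label the factors so that the counts $k_r=|\mathcal A_r|$ are nondecreasing, and set
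$$P_j=\sum_{r\le j}(k_r-r+1),\qquad 0\le j\le K .$$
The *surplus* is $m=P_K$, so there are $J=d+m$ zeros.

The design is *admissible* if every $P_j\ge0$. This is the order condition that any $j$ factors carry at least as many zeros as there are degrees of freedom for rotating them among themselves. Under IC$^{(1)}$, every $P_j$ is zero.

**Definition 2.** Let $G(u)=2u-u^2$. A sequence of admissible designs is *tapered* if $P_j=mG(j/K)+o(m)$ uniformly in $j$.

**Example 1.** Let $m\to\infty$ with $m=o(K^2)$. Give column $r$
$$r-1+\lfloor mG(r/K)\rfloor-\lfloor mG((r-1)/K)\rfloor$$
zeros. This adds about $2m(K-r)/K^2$ zeros to column $r$ of an IC$^{(1)}$ design. The counts are within $1$ of a sequence with increments $1-2m/K^2$, so sorting them changes each $P_j$ by $O(1)$. The design is therefore tapered.

For $X\in\mathbb R^{J\times K}$, let $X_r$ consist of the rows in $\mathcal A_r$. Let $\mathcal Z(X)=(X_re_r)_{r\in[K]}$ collect the entries at the prescribed positions. We write $R(X)$ for the number of $Q\in O(K)$, modulo column signs, with $\mathcal Z(XQ)=0$.

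### 2.3 Estimation

In the linear model, let $\tilde\Lambda\tilde\Lambda^\top$ be the positive semidefinite matrix of rank at most $K$ nearest to $Y^\top Y/N-I_J$ in Frobenius norm. We rotate to the partially specified target (Browne, 1972):
$$\hat Q\in\arg\min_{Q\in O(K)}\|\mathcal Z(\tilde\Lambda Q)\|,\qquad \hat\Lambda=\tilde\Lambda\hat Q,\qquad \hat F=Y\hat\Lambda(\hat\Lambda^\top\hat\Lambda)^{-1}.\tag{1}$$

## 3 Theoretical Results

**Assumption 1.** The free entries of $\Lambda$ are independent $\mathcal N(0,1)$ variables.

**Assumption 2.** $F=F_0H$, where $F_0^\top F_0=NI_K$, the matrix $F_0$ is deterministic, and $H$ is Haar distributed on $O(K)$ independently of $\Lambda$.

**Assumption 3.** For a constant $b_U$, the Kullback–Leibler divergence between $g_{ij}(\cdot\mid\eta)$ and $g_{ij}(\cdot\mid\eta')$ is at most $b_U(\eta-\eta')^2$.

Assumptions 1 and 2 make the results statements about typical parameters. Assumption 3 holds in the linear, logistic, probit and tobit models.

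Let $T(k)$ be the number of tournaments on $[K]$ in which player $r$ wins $k_r$ games. When $m=0$, Landau (1953) showed that $T(k)>0$ exactly for admissible designs. Define
$$\nu(k)=\Big\{T(k)\prod_{r=1}^K\frac{k_r!}{(r-1)!}\Big\}^{1/2}.$$

**Theorem 1 (Number of Rotations).** *Suppose Assumption 1 holds and the design is admissible with $m=0$. Then w.h.p.*
$$|\log R(\Lambda)-\log\nu(k)|\le CK\log K .$$
*Moreover, $0\le\log\nu(k)\le K^2/8+CK\log K$. If $\max_r|k_r-(K-1)/2|\le w$, then $\log\nu(k)\ge K^2/8-CK(w+\log K)$.*

If each of the $d$ items receives its zero in a uniformly random column, then w.h.p. the design is admissible with $w=O(\sqrt{K\log K})$. Hence $R(\Lambda)=e^{(1/8+o(1))K^2}$.

**Remark 1.** Let $\mathcal J(\Lambda)$ be the linear map $A\mapsto\mathcal Z(\Lambda A)$ on skew-symmetric matrices. Its inverse converts errors in the restricted loadings into rotation errors, and produces the additional covariance term in Theorem 5 of Cui and Xu (2025). Our proof shows that $\log R(\Lambda)-\log|\det\mathcal J(\Lambda)|$ does not depend on the design, up to $O(K\log K)$. The minimal designs with the smallest local generalized variance thus have the most spurious solutions.

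For $m>0$, define
$$\beta^*=\frac{\pi^2K}{\sqrt{48\,m}} .$$

**Theorem 2 (Lower Bound for All Designs).** *Suppose Assumptions 1–3 hold, $m/\log^2K\to\infty$ and $m\log^2K/K^2\to0$. For each $\gamma\in(0,1)$ there is $c=c(\gamma)>0$ with the following property. If $N\le e^{(1-\gamma)\beta^*}$, then for every admissible design with surplus $m$ and every estimator,*
$$\mathbb P(\hat F\text{ is }c\text{-accurate})\to0 .$$
*This holds even if $F_0$ is known.*

**Theorem 3 (Optimality of the Tapered Design).** *Suppose Assumption 1 holds, the design is tapered, $m/\log^2K\to\infty$ and $m/K^2\to0$. Fix $\gamma,\varepsilon\in(0,1)$. Let $\beta=(1+\gamma)\beta^*+C_0\log K$, where $C_0=C_0(\varepsilon)$ is a sufficiently large constant.*

*(i) W.h.p., every $Q\in O(K)$ with $\|\mathcal Z(\Lambda Q)\|^2\le e^{-\beta}$ satisfies $Q_{rr}^2\ge1-2/K$ for at least $(1-\varepsilon)K$ indices $r$.*

*(ii) In the linear model with $N\ge K^5e^{\beta}$, the estimator (1) is $\varepsilon$-accurate w.h.p.*

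In the range of Theorem 2 we have $\log K=o(\beta^*)$, so the two theorems locate the optimal sample size at $\log N=(1+o(1))\beta^*$. Part (i) does not involve the response distribution. It applies to any pilot estimator of $\Lambda$ whose squared Frobenius error, up to rotation, is at most $e^{-\beta}/4$.

**Corollary 1.** *Suppose Assumptions 1–3 hold. There is an absolute $c>0$ such that the probability of $c$-accuracy tends to zero, for all admissible designs and estimators, in each of the following cases:*

- *$m\le\log^3K$ and $N\le\exp(K/\log^{3/2}K)$;*
- *$m=o(K^2/\log^2K)$ and $N\le K^{O(1)}$.*

*Conversely, if $m\asymp K^2/\log^2K$, the tapered design achieves any fixed accuracy in the linear model with $N=K^{O(1)}$.*

The first case includes IC$^{(1)}$ itself with disjoint zero sets.

**Remark 2.** Adding any number of unrestricted items with $\mathcal N(0,I_K)$ loadings changes none of the results. Their responses are independent of $H$ and of the restricted items, and the estimator can ignore them.

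## 4 Conclusion

When there are many factors, the number of zeros needed for estimation exceeds the number needed for identifiability by almost the same order as the latter. We have determined the optimal exchange between additional zeros and observations, together with a design that attains it.

The results are asymptotic and concern disjoint zero sets with Gaussian loadings. Designs with several zeros per item remain to be studied, as does the sharp threshold for $m=O(\log^2K)$. We do not claim that the minimization in (1) can be carried out in polynomial time.

---

# Supplementary Material

## A Preliminaries

Throughout, $K$ is large and $m\le K^2/10$. Put $c_0=\pi^2/12$ and $M=K\sqrt m$, so that $m\beta^*=\frac\pi2\sqrt{c_0}\,M<2M$.

For skew-symmetric $A$, let $|A|^2=\sum_{r<s}A_{rs}^2$; then $\|A\|_{\rm op}\le|A|$. In the associated metric, $O(K)$ has volume $\prod_{p=0}^{K-1}|S^p|$. For $\xi\sim\mathcal N(0,1)$, Stirling's formula gives
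$$2(2\pi)^{p/2}/|S^p|=\mathbb E|\xi|^p\asymp(p+1)^{-1/4}\sqrt{p!}.\tag{S1}$$

**A smoothed model.** Given $\beta>0$, put $\sigma^2=e^{-\beta}$. Obtain $\Lambda_\sigma$ by replacing the prescribed zeros of $\Lambda$ with independent $\mathcal N(0,\sigma^2)$ variables. W.h.p., $\|\Lambda\|_F\le\|\Lambda_\sigma\|_F\le K^2$ and $\|\Lambda_\sigma-\Lambda\|_F\le K\sigma$.

Let $\mathbb P_0$ be the law of a standard Gaussian $J\times K$ matrix. Relative to $\mathbb P_0$, the densities of $\Lambda_\sigma$ and $\Lambda_\sigma H^\top$ are
$$w(X)=\sigma^{-J}\exp\{-(\sigma^{-2}-1)\|\mathcal Z(X)\|^2/2\},\qquad L(X)=\int w(XQ)\,dQ .$$
A bivariate Gaussian integral for each item gives
$$\mathbb E\,w(\Lambda_\sigma Q)=\prod_r\{1-(1-\sigma^2)^2Q_{rr}^2\}^{-k_r/2}\le\prod_r\max(1-Q_{rr}^2,e^{-\beta})^{-k_r/2}.\tag{S2}$$

**A cost functional.** Let $\phi(z)=\log(1+e^{-z})$. A *profile* $(a,y)$ consists of $a\in\{0,\dots,K\}$ and numbers $0\le y_{a+1}\le\dots\le y_K\le y_{K+1}:=\beta$. It describes rotations in which the first $a$ factors are lost and factor $r>a$ has squared error about $e^{-y_r}$.

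Put $j(z)=a+\#\{a<r\le K:y_r\le z\}$ and $\Delta_j=y_{j+1}-y_j$. Then
$$\sum_{r>a}(k_r-r+1)y_r=m\beta-\int_0^\beta P_{j(z)}\,dz,\qquad \int_0^\beta P_{j(z)}\,dz=P_ay_{a+1}+\sum_{j>a}P_j\Delta_j .\tag{S3}$$
Define
$$\Psi(a,y)=\int_0^\beta P_{j(z)}\,dz+\sum_{a<r<s\le K}\frac rs\,\phi(y_s-y_r).$$
Let $\Psi(a)=\min_y\Psi(a,y)$ and $\Psi^*=\min_a\Psi(a)$. Note that $0\le\Psi^*\le\Psi(K)=m\beta$.

The next three lemmas are proved in Section E.

**Lemma 1.** *Let $2\le h\le\beta\le K^4$ with $h$ an integer, and put $\rho=e^{-h}$. For a map $\omega:[K]\to[K]$, let $x_r=1-Q_{\omega(r),r}^2$ and $a_\omega(Q)=\#\{r:x_r>\rho\}$. For every $a$,*
$$2\log\int_{a_\omega(Q)=a}\prod_r\max(x_r,e^{-\beta})^{-k_r/2}\,dQ\le m\beta-(1-3\rho)\Psi(a)+mh+CK\log K .$$

**Lemma 2.** *Let $K^{16}\le\theta_{a+1}\le\dots\le\theta_K$, and put*
$$\Omega=\sum_{r>a}(k_r-r+1)\log\theta_r-\sum_{a<r<s}\log(1+\theta_r/\theta_s).$$
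*There is a function $u\ge0$ such that $U_B(X)=\int_Bu(XQ)\,dQ$ has the following properties.*

*(i) Suppose $\|X\|_F\le K^2$ and $\theta_K\|\mathcal Z(XQ^0)\|^2\le1$. If $B$ contains every $Q$ with $\max_{r>a}\|q_r-q^0_r\|\le K^{-6}$, then $U_B(X)\ge K^{-CK}$.*

*(ii) $\mathbb E_0U_{O(K)}\le K^{C(K+m)}e^{-\Omega/2}$.*

*(iii) If $a=0$, then*
$$\mathbb E\big[U_B(\Lambda)1_{\{\|\Lambda\|_F\le K^2\}}\big]\le K^{C(K+m)}e^{-\Omega/2}\int_B\prod_r\max(1-Q_{rr}^2,1/\theta_K)^{-k_r/2}\,dQ .$$

**Lemma 3.** *Let $y_1\le\dots\le y_b$ and $z_{rs}=y_s-y_r$.*

*(i) With $n=b+\sum_{r<s}\phi(z_{rs})$, we have $\sum_{r<s}e^{-z_{rs}/2}\le Cn$ and $\sum_{r<s}(s-r)\phi(z_{rs})\le Cn^{3/2}$.*

*(ii) Let $\kappa(z)=\int_{\mathbb R}\{1+\exp\sqrt{z^2+v^2}\}^{-1}dv$. If $y_b-y_1\le\ell$, then, uniformly as $\ell\to\infty$,*
$$\sum_{r<s}\phi(z_{rs})\ge(c_0-o(1))\frac{b^2}{\ell}-b,\qquad \sum_{r<s}\kappa(z_{rs})\ge(\pi c_0-o(1))\frac{b^2}{\ell}-b .$$

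## B Proof of Theorem 1

**Step 1: bounds on $\nu$.** The number $T(k)$ is the coefficient of $\prod_rx_r^{k_r}$ in $\prod_{r<s}(x_r+x_s)$. Suppose $k_r\ge k_s+2$, and move one unit from $k_r$ to $k_s$.

With the other exponents fixed, the polynomial is a sum of terms $(x_rx_s)^i(x_r+x_s)^l$. The move multiplies each nonzero contribution by $(k_r-i)/(k_s-i+1)\ge k_r/(k_s+1)$. It multiplies $k_r!\,k_s!$ by $(k_s+1)/k_r$. Hence neither $T$ nor $\nu$ decreases when $k$ is replaced by an integer vector that it majorizes.

Thus $\nu(k)\ge\nu(0,1,\dots,K-1)=1$, and both $T$ and $\nu$ are largest when the counts differ by at most one. For this balanced vector, $2^dK^{-K}\le T\le2^d$. Up to $O(K\log K)$, it also has
$$\sum_r\log k_r!=d\log(K/2)-K^2/2,\qquad\text{while}\qquad\sum_r\log(r-1)!=d\log K-3K^2/4 .$$
So $\log\nu=K^2/8+O(K\log K)$ in the balanced case.

For the last assertion we may assume $w\le K/5$. Put $l=\lceil2w\rceil$. Let $k^*$ be the score vector with $l$ players ordered transitively at the top, $l$ at the bottom, and a balanced tournament between them.

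After subtracting $(K-1)/2$ from each entry, the $j$ largest entries of $k$ sum to at most $w\min(j,K-j)$. For $k^*$, this sum is concave in $j$, vanishes at $0$ and $K$, and equals $l(K-l)/2$ at $l$ and $K-l$. So $k^*$ majorizes $k$, and
$$T(k)\ge T(k^*)\ge2^{\binom{K-2l}2}K^{-K}.$$
Since $\prod_rk_r!$ is smallest in the balanced case, the assertion follows.

**Step 2: the Jacobian.** In $\mathcal J(\Lambda)$, row $j\in\mathcal A_r$ has the entry $\pm\lambda_{js}$ in column $\{r,s\}$ for each $s\ne r$, and zeros elsewhere. The monomials in the determinant are orthonormal, so $\mathbb E\det^2\mathcal J=T(k)\prod_rk_r!$.

Reveal the rows one at a time, grouped by $\mathcal A_r$. Suppose $l$ rows of the current group remain. Given all other rows, the determinant is $\langle\eta,g_1\wedge\dots\wedge g_l\rangle$ for an alternating form $\eta$. Its mean square over $g_2,\dots,g_l$ is $(l-1)!\,\|\iota_{g_1}\eta\|^2$, where $\iota$ denotes contraction.

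We have $\|\iota_g\eta\|\le\|g\|\|\eta\|$ and $\sum_i\|\iota_{e_i}\eta\|^2=l\|\eta\|^2$. So this quadratic form in $g_1$ has norm at most $1/l$ times its trace. The same is true after averaging over later groups.

Revealing $g_1$ therefore multiplies the conditional mean of $\det^2\mathcal J$ by $\sum_ip_i\xi_i^2$. Here the $\xi_i$ are independent standard normals, $0\le p_i\le1/l$ and $\sum_ip_i=1$. This is a convex combination of $\chi^2_l/l$ variables. By Jensen's inequality, its moment of order $-1/4$ is at most $1+C/l$. Multiplying over all rows,
$$\mathbb E\big[(\det{}^2\mathcal J/\mathbb E\det{}^2\mathcal J)^{-1/4}\big]\le K^{CK}.$$
Put $D(\Lambda)=|\det\mathcal J(\Lambda)|/\prod_{p<K}\mathbb E|\xi|^p$. By (S1) and Markov's inequality,
$$\mathbb ED\le K^{CK}\nu(k),\qquad D\ge K^{-CK}\nu(k)\quad\text{w.h.p.}\tag{S4}$$

**Step 3: the lower bound.** The map $(\Lambda,Q)\mapsto\Lambda Q^\top$ is between manifolds of equal dimension and has Jacobian $|\det\mathcal J(\Lambda)|$. For $\psi\ge0$ invariant under column signs, the area formula and (S1) give
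$$\mathbb E_0\sum_{Q:\,\mathcal Z(XQ)=0}\psi(XQ)=\mathbb E[D(\Lambda)\psi(\Lambda)],\tag{S5}$$
where the sum is taken modulo signs.

Since $D>0$ almost surely, $\Lambda H^\top$ has a density. By Sard's theorem, all solutions are almost surely nonsingular. They solve $d$ linear and $K(K+1)/2$ quadratic equations, so Bézout's theorem gives $R(\Lambda)\le2^d$.

For a rotation-invariant event $E$, take $\psi=1_E/R$ in (S5) to obtain
$$\mathbb E[D\,1_E/R]\le\mathbb P_0(E).\tag{S6}$$
In particular $R\ge D/K$ w.h.p. Together with (S4), this proves the lower bound.

**Step 4: the upper bound.** Let $E$ be the event that some solution $Q$ has $D(XQ)\le e^{-K^3}$. By (S5), $\mathbb P_0(E)\le e^{-K^3}$. Using (S4), (S6), $\nu\ge1$ and $R\le2^d$,
$$\mathbb P(\Lambda\in E)\le o(1)+2^dK^{CK}e^{-K^3}\to0 .$$
Also $\|\mathcal J(\Lambda Q)\|_{\rm op}\le\|\Lambda\|_F\le K^2$ w.h.p. So w.h.p. the smallest singular value of $\mathcal J(\Lambda Q)$ is at least $\eta=e^{-2K^3}$ at every solution $Q$.

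At such a solution,
$$\|\mathcal Z(\Lambda Qe^A)-\mathcal J(\Lambda Q)A\|\le K^2|A|^2/2 .$$
Hence distinct solutions are at geodesic distance at least $2\eta/K^2$.

Take $\beta=K^4$, so that $\|\Lambda_\sigma-\Lambda\|_F\le\eta^2/(4K^2)$ w.h.p. The map $A\mapsto A-\mathcal J(\Lambda Q)^{-1}\mathcal Z(\Lambda_\sigma Qe^A)$ then sends the ball $|A|\le\eta/(2K^2)$ into itself. Brouwer's theorem gives $R(\Lambda_\sigma)\ge R(\Lambda)$.

By (S2) and Lemma 1 with $m=0$ and $h=2$, we have $\mathbb E_0L^2=\int\mathbb Ew(\Lambda_\sigma Q)\,dQ\le K^{CK}$. By (S5), $\mathbb E_0R=\mathbb ED$. The Cauchy–Schwarz and Markov inequalities now give
$$\mathbb P\{R(\Lambda_\sigma)>t\}^2\le\mathbb E_0L^2\cdot\mathbb E_0R/t\le K^{CK}\nu(k)/t .$$
This proves the upper bound. ∎

## C Proof of Theorem 2

In Sections C and D, put $b=\lfloor\sqrt M\rfloor$, so that $\sqrt m\ll b\ll K$. Given a profile $(a,y)$, split $\{a+1,\dots,K\}$ into consecutive *blocks* of size $b$, the last possibly shorter. For a block $I$, write
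$$\ell_I=\sum_{j\in I}\Delta_j,\qquad\mathcal E_I(\alpha)=\sum_{r<s,\ r,s\in I}\frac rs\,\phi\{\alpha(y_s-y_r)\}.$$

### C.1 A Deterministic Inequality

Below the threshold, every design has a profile that loses many factors and costs less than any accurate profile.

**Proposition 1.** *Fix $\gamma\in(0,1)$ and let $\beta=(1-\gamma)\beta^*$, with $m\to\infty$ and $m=o(K^2)$. There are $\varepsilon,\delta\in(0,1)$, depending only on $\gamma$, such that for large $K$ every admissible design satisfies*
$$\Psi(a)\ge\Psi^*+\delta M\qquad\text{for all }a\le\varepsilon K .$$

**Proof.** Let $\varepsilon=\gamma/4$, and fix $(a,y)$ with $a\le\varepsilon K$. For each block define $\bar P_I$ by $\bar P_I\ell_I=\sum_{j\in I}P_j\Delta_j$, taking $\bar P_I=\min_IP_j$ if $\ell_I=0$. For $0<p<\bar P_I$, let $\alpha_{I,p}=(1-p/\bar P_I)^{-1/2}$. Set
$$S_I(p)=\bar P_I\ell_I+\mathcal E_I(1)-1_{\{p<\min(\bar P_I,m)\}}\big\{(\bar P_I-p)\alpha_{I,p}\ell_I+\mathcal E_I(\alpha_{I,p})\big\}\ \ge0 .$$

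**Step 1: a family of competing profiles.** We claim that for each $p>0$,
$$\Psi^*\le\Psi(a,y)+\min(p,m)\beta-\sum_IS_I(p),\tag{S7}$$
with at most one block omitted from the sum. For $p\ge m$, this follows from $\Psi^*\le m\beta$.

For $p<m$, let $j^*$ be the last index with $P_{j^*}\le p$, and put $a'=\max(a,j^*)$. Build a new profile as follows.

- Delete the points $y_r$ with $r\le a'$.
- Keeping $y_{K+1}=\beta$ fixed, multiply the gaps $\Delta_j$ by $\alpha_{I,p}$ in each block lying entirely beyond $a'$. Such blocks have $\bar P_I>p$.
- Delete the points that have become negative.

Let $\Delta_j'$ denote the new gaps. Since $P_j>p$ for all $j>a'$, the integral term of the new profile is at most
$$p\beta+P_ay_{a+1}+\sum_{j>a'}(P_j-p)\Delta_j' .$$
Here we used that either $P_{a'}\le p$, or $a'=a$ and the initial interval has not grown.

No distance between retained points decreases. So the pair term falls by at least $\mathcal E_I(1)$ for each block within $[1,a']$, and by at least $\mathcal E_I(1)-\mathcal E_I(\alpha_{I,p})$ for each stretched block. Omitting the block that straddles $a'$ gives (S7).

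**Step 2: averaging over $p$.** Let $Z=3b\sqrt m$ and $p_0=\zeta m$, where $\zeta=\zeta(\varepsilon)\le\varepsilon^2/162$ is chosen below. Put
$$\Theta_I=\int_{p_0}^\infty\min\{S_I(p),Z\}\,p^{-3/2}dp .$$
We have $\beta\int_0^\infty\min(p,m)p^{-3/2}dp=4\sqrt m\,\beta=(1-\gamma)2\pi\sqrt{c_0}\,K$. Integrating (S7) therefore gives
$$2p_0^{-1/2}\{\Psi(a,y)-\Psi^*+Z\}\ge\sum_I\Theta_I-(1-\gamma)\,2\pi\sqrt{c_0}\,K.\tag{S8}$$

Call a block *good* if it has size $b$, lies beyond $\varepsilon K$, and has $\ell_I\le2b/(\varepsilon\sqrt m)$. Since $\sum_I\ell_I\le\beta\le2K/\sqrt m$, the good blocks cover at least $(1-2\varepsilon)K-2b$ indices.

It suffices to show that every good block satisfies
$$\Theta_I\ge(1-\varepsilon)\,2\pi\sqrt{c_0}\,b.\tag{S9}$$
Indeed, the right side of (S8) is then at least $5\varepsilon K$. Since $Z=o(M)$, we may take $\delta=\varepsilon\sqrt\zeta$.

**Step 3: proof of (S9).** Drop the index $I$. Note that $2\pi\sqrt{c_0}<6$ and that $r/s=1-o(1)$ within the block.

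If $\bar P\ell+\mathcal E(1)\ge Z$, the range $p\ge m$ already gives $\Theta\ge6b$. So assume $\bar P\ell+\mathcal E(1)<Z$, in which case the truncation at $Z$ has no effect. Since $4c_0>3$, Lemma 3(ii) forces $\ell\ge b/(4\sqrt m)$, and thus $\ell\to\infty$. The same lemma then gives $\mathcal E(1)\ge\varepsilon b\sqrt m/3$.

If $\bar P\le\varepsilon^2m/81$, the range $p\ge\varepsilon^2m/81$ again gives $\Theta\ge6b$.

It remains to treat $\bar P>\varepsilon^2m/81$. For $p\le p_0$ we have $\alpha_p-1\le p/\bar P$. Convexity of $\phi$ and Lemma 3(i) give
$$S(p)\le p\ell+C(p/\bar P)\{\mathcal E(1)+b\}\le C_\varepsilon\,pb/\sqrt m .$$
Extending the integral defining $\Theta$ down to zero therefore adds at most $2C_\varepsilon\sqrt\zeta\,b$. Replacing $\min(\bar P,m)$ by $\bar P$ can only decrease $S$. We then use the identities
$$\int_0^\infty\Big\{\sqrt{\bar P}-\sqrt{(\bar P-p)_+}\Big\}\frac{dp}{p^{3/2}}=\pi,$$
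$$\int_0^\infty\big\{\phi(z)-1_{\{p<\bar P\}}\phi(\alpha_pz)\big\}\frac{dp}{p^{3/2}}=\frac{2}{\sqrt{\bar P}}\int_1^\infty\frac{z}{1+e^{tz}}\frac{t\,dt}{\sqrt{t^2-1}}=\frac{\kappa(z)}{\sqrt{\bar P}} .$$
Both follow from Fubini's theorem, the second with the substitution $v=z\sqrt{t^2-1}$. At $z=0$, the outer expressions in the second identity both equal $2\log2/\sqrt{\bar P}$.

By Lemma 3(ii), $\ell=o(b)$ and the arithmetic–geometric mean inequality,
$$\Theta+2C_\varepsilon\sqrt\zeta\,b\ge\pi\ell\sqrt{\bar P}+(1-o(1))\frac{\pi c_0b^2}{\ell\sqrt{\bar P}}\ge(1-o(1))\,2\pi\sqrt{c_0}\,b .$$
A sufficiently small $\zeta$ gives (S9). ∎

### C.2 The Statistical Argument

Let $\beta=(1-\gamma/2)\beta^*$, and take $\varepsilon,\delta$ from Proposition 1 applied with $\gamma/2$. The conditions on $m$ give $(K+m)\log K=o(M)$ and $\log K=o(\beta)$.

**Step 1: smoothing.** Generate the responses from $(\Lambda_\sigma,F)$ instead of $(\Lambda,F)$. By Assumption 3, the expected Kullback–Leibler divergence between the two experiments is at most
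$$b_UNJ\sigma^2\le b_UK^2e^{-\gamma\beta^*/2}\to0 .$$
By Pinsker's inequality, we may work in the smoothed model. There the responses depend on $(\Lambda_\sigma,H)$ only through $X=\Lambda_\sigma H^\top$. So $\hat F$ is a randomized function of $X$.

**Step 2: a lower bound on $L$.** Let $(a,y)$ attain $\Psi^*$. Proposition 1 gives $a>\varepsilon K$. Hence $\sum_{a<r<s}\phi(y_s-y_r)\le\Psi^*/\varepsilon\le2M/\varepsilon$. By Lemma 3(i), removing the weights $r/s$ changes the pair term by $O(M^{3/2}/K)=o(M)$. With (S3),
$$\sum_{r>a}(k_r-r+1)y_r-\sum_{a<r<s}\phi(y_s-y_r)\ge m\beta-\Psi^*-o(M).\tag{S10}$$

Let $a'\ge a$ be the least index with $P_{a'}\le m$ and $y_{a'+1}\ge18\log K$; the index $K$ qualifies. If $a'>a$, deleting the points $a<r\le a'$ lowers the first sum in (S10) by
$$\int_0^{y_{a'}}(P_{a'}-P_{j(z)})\,dz\le18m\log K .$$
This holds because, by minimality, $P_{j(z)}>m$ for $18\log K\le z<y_{a'}$. The deletion does not increase the second sum.

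Apply Lemma 2 with $a'$ and $\theta_r=e^{y_r}/K^2$. The division by $K^2$ costs at most $2m\log K$, so $\Omega\ge m\beta-\Psi^*-o(M)$. Write $U=U_{O(K)}$, which is rotation invariant. Lemma 2(i) with $Q^0=I$ gives $U(\Lambda_\sigma)\ge K^{-CK}$ w.h.p. Also,
$$\mathbb P\Big\{L(\Lambda_\sigma)<\frac{U(\Lambda_\sigma)}{K\,\mathbb E_0U}\Big\}=\mathbb E_0\Big[L\,1\Big\{L<\frac{U}{K\,\mathbb E_0U}\Big\}\Big]\le\frac1K .$$
With Lemma 2(ii), this shows that w.h.p.
$$2\log L(\Lambda_\sigma)\ge m\beta-\Psi^*-o(M).\tag{S11}$$

**Step 3: two posterior draws disagree.** Fix an integer $h$ with $\rho=e^{-h}\le\delta/18$. Let $B$ be the set of $Q$ with $a_\omega(Q)\le\varepsilon K$ for some $\omega$.

For each $Q$, the map $\omega$ selecting an entry of largest absolute value in each column minimizes every $x_r$. We may therefore apply (S2) and Lemma 1, and sum over the $K^K$ maps and over $a\le\varepsilon K$. By Proposition 1 and $\Psi^*\le2M$,
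$$2\log\mathbb E\int_Bw(\Lambda_\sigma Q)\,dQ\le m\beta-\Psi^*-\delta M/2+o(M).\tag{S12}$$

Let $H'$ be a conditionally independent draw from the law of $H$ given $X$. Given $(\Lambda_\sigma,H)$, the matrix $H^\top H'$ has density $w(\Lambda_\sigma Q)/L(\Lambda_\sigma)$. By (S11), (S12) and Markov's inequality, $\mathbb P(H^\top H'\in B)\to0$.

Take $c=\min(\varepsilon/2,\rho/4)$. Suppose $\hat F$ is $c$-accurate for both $F_0H$ and $F_0H'$. Each column of $\hat F$ can be within squared sine $c$ of at most one column of either matrix. So at least $(1-2c)K$ columns of $H'$ are within squared sine $4c$ of a column of $H$, and $H^\top H'\in B$.

Since $H$ and $H'$ are independent and identically distributed given $(X,\hat F)$, Jensen's inequality gives
$$\mathbb P(\hat F\text{ is }c\text{-accurate})^2\le\mathbb P(H^\top H'\in B)\to0 .\qquad∎$$

## D Proofs of Theorem 3 and Corollary 1

Replacing $P_j$ by $mG(j/K)$ changes the integral in (S3) by $o(m\beta)$, uniformly over profiles. We use the elementary integrals
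$$\int_0^1\frac{dv}{\sqrt{G(v)}}=\frac\pi2,\qquad\int_t^1\sqrt{G(v)-G(t)}\,dv=\frac\pi4\{1-G(t)\}.\tag{S13}$$

**Step 1: an accurate profile.** Take $a=0$, $y_K=\beta$, and $\Delta_j=\{c_0/(mG(j/K))\}^{1/2}$ for $1\le j<K$. By (S13) and monotonicity, $\sum_j\Delta_j\le\beta^*$. So $\theta_r=e^{y_r}\ge K^{16}$ if $C_0\ge16$.

The gaps decrease, and $\int_0^\infty\phi=c_0$. Hence
$$\sum_{r<s}\phi(y_s-y_r)\le\sum_{j<K}\sum_{i\ge1}\phi(i\Delta_j)\le\sum_{j<K}\frac{c_0}{\Delta_j}=\sum_{j<K}mG(j/K)\Delta_j=\Big(\frac12+o(1)\Big)m\beta^* .$$
By (S3), the quantity in Lemma 2 satisfies
$$\Omega\ge m(\beta-\beta^*)-o(m\beta).\tag{S14}$$

**Step 2: inaccurate profiles.** Let $(a,y)$ be any profile with $t=a/K>\varepsilon$. Up to $o(m\beta)$, its integral term equals
$$mG(t)\beta+\sum_{j>a}m\{G(j/K)-G(t)\}\Delta_j .$$
For a full block $I$ starting at index $i$, put $p_I=m\{G(i/K)-G(t)\}\in[0,m]$. Let $\ell_0=(b/\sqrt m)^{1/2}$, so that $\ell_0\to\infty$ and $m\ell_0=o(b\sqrt m)$. By Lemma 3(ii), the block contributes at least
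$$p_I\ell_I+(c_0-o(1))\frac{b^2}{\ell_I+\ell_0}-b\ge2b\sqrt{c_0p_I}-o(b\sqrt m).$$
Summing over blocks and using (S13),
$$\Psi(a)\ge mG(t)\beta+m\{1-G(t)\}\beta^*-o(m\beta)\ge m\beta^*+\varepsilon m(\beta-\beta^*)-o(m\beta).\tag{S15}$$

**Step 3: proof of (i).** Take $h=\lceil\log K\rceil$, let $\omega$ be the identity, and put $B=\{Q:a_\omega(Q)>\varepsilon K\}$. Suppose $\|\Lambda\|_F\le K^2$ and some $Q^0$ violates (i). Then $B$ contains the neighborhood of $Q^0$ in Lemma 2(i), so $U_B(\Lambda)\ge K^{-CK}$.

Apply Markov's inequality, Lemma 2(iii), Lemma 1, (S14) and (S15). Twice the logarithm of the probability of this event is at most
$$-\varepsilon m(\beta-\beta^*)+C(K+m)\log K+o(m\beta).$$
Here $\beta-\beta^*=\gamma\beta^*+C_0\log K$ and $K\log K=o(m\beta^*)$. The expression tends to $-\infty$ if $C_0\ge\max(16,2C/\varepsilon)$.

**Step 4: proof of (ii).** The matrix $\Lambda$ differs from a standard Gaussian matrix by a matrix whose columns have disjoint supports and, w.h.p., norms $O(\sqrt K)$. Since $J\ge d$, we get $\sigma_{\min}(\Lambda)\ge K/2$ w.h.p.

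Expanding $Y^\top Y$ gives $\mathbb E\|Y^\top Y/N-I_J-\Lambda\Lambda^\top\|_F^2\le CK^5/N$. So $\|\tilde\Lambda\tilde\Lambda^\top-\Lambda\Lambda^\top\|_F^2\le4K^6/N$ w.h.p. Lemma 5.4 of Tu et al. (2016) states that
$$\min_{O\in O(K)}\|\tilde\Lambda-\Lambda O\|_F^2\le\frac{\|\tilde\Lambda\tilde\Lambda^\top-\Lambda\Lambda^\top\|_F^2}{2(\sqrt2-1)\sigma_{\min}(\Lambda)^2}.$$
The right side is at most $20K^4/N\le e^{-\beta}/4$.

Let $O$ attain the minimum, and put $Q^0=O\hat Q$. Comparing $\hat Q$ with $O^\top$ in (1) gives $\|\mathcal Z(\Lambda Q^0)\|\le2\|\tilde\Lambda-\Lambda O\|_F\le e^{-\beta/2}$. So (i) applies to $Q^0$. Finally,
$$\hat F-FQ^0=\{W+FQ^0(\Lambda Q^0-\hat\Lambda)^\top\}\hat\Lambda(\hat\Lambda^\top\hat\Lambda)^{-1}.$$
This has operator norm $O(\sqrt N/K)$, because $\|W\|_{\rm op}\le3\sqrt N$ w.h.p. Thus $\hat F$ is $\varepsilon$-accurate. ∎

**Proof of Corollary 1.** Adding new restricted items preserves admissibility, and an estimator may ignore them. So Theorem 2, with $\gamma=1/4$, can be applied at any larger surplus. In the first case use $\lceil\log^3K\rceil$ and note that $\frac34\pi^2/\sqrt{48}>1$. In the second use $\max(m,\lceil\log^3K\rceil)$, for which $\beta^*/\log K\to\infty$. The converse is Theorem 3(ii), since then $\beta^*=O(\log K)$. ∎

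## E Proofs of Technical Lemmas

### E.1 Proof of Lemma 1

**Step 1: a small-ball bound.** Let $1\ge t_1\ge\dots\ge t_K>0$, with $t_r^2\le\rho$ for $r>a$. Let $v_1,\dots,v_K$ be coordinate vectors. We show that for Haar distributed $Q$,
$$\mathbb P\{(q_r^\top v_r)^2\ge1-t_r^2\ \ \forall r\}\le C^K\prod_rt_r^{r-1}\exp\Big\{-\frac{1-3\rho}2\sum_{a<r<s}\frac rs\log\Big(1+\frac{t_s^2}{t_r^2}\Big)\Big\}.\tag{S16}$$
Since $\rho<1/2$, the event is empty unless $v_{a+1},\dots,v_K$ are distinct, which we assume.

Reveal $q_K,q_{K-1},\dots$ in turn. Given the past, $q_s$ is uniform on the unit sphere of the $s$-dimensional space $V_s=\{q_{s+1},\dots,q_K\}^\perp$. Let $\Pi_s$ project onto $V_s$, and let $u_s$ be the unit vector along $\Pi_sv_s$.

For $s\ge2$, the variable $1-(q_s^\top u_s)^2$ is $\mathrm{Beta}(\frac{s-1}2,\frac12)$, which is stochastically larger than $\mathrm{Beta}(\frac{s-1}2,1)$. So each step $s\le a$ contributes a factor at most $t_s^{s-1}$.

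For $r>a$, put $\tau_r=r(1-t_r^2)/t_r^2$. We use the identity
$$(q_r^\top v_r)^2=(q_r^\top u_r)^2\Big\{1-\sum_{s>r}(q_s^\top v_r)^2\Big\}.$$
On the event in (S16), it gives
$$\prod_{r>a}(1-t_r^2)^{\tau_r/2}\le\prod_{s>a}|q_s^\top u_s|^{\tau_s}e^{-q_s^\top\Sigma_sq_s/2}\,1_{\mathcal G_s},\qquad\Sigma_s=\sum_{a<r<s}\tau_rv_rv_r^\top.\tag{S17}$$
Here $\mathcal G_s=\{\|\Pi_sv_r\|^2\ge1-\rho\text{ for all }a<r\le s\}$. It is determined by the past, and it holds on our event because $q_r\in V_s$ for $r\le s$.

By Stirling's formula and $\tau_s+s=s/t_s^2$,
$$\mathbb E|q_s^\top u_s|^{\tau_s}=\frac{\Gamma(s/2)\,\Gamma((\tau_s+1)/2)}{\sqrt\pi\,\Gamma((\tau_s+s)/2)}\le C\,t_s^{s-1}(1-t_s^2)^{\tau_s/2}.$$

Now tilt the law of $q_s$ by $|q_s^\top u_s|^{\tau_s}$. The tilted law is that of $g/\|g\|$, where $g\in V_s$ has density proportional to $|g^\top u_s|^{\tau_s}e^{-\|g\|^2/2}$. The variable $\|g\|^2\sim\chi^2_{\tau_s+s}$ is independent of the direction, and is at most its mean with probability at least $1/2$.

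Let $\Pi'$ project onto $V_s\cap u_s^\perp$. The vector $\Pi'g$ is standard Gaussian and independent of $g^\top u_s$. Therefore
$$\mathbb E_{\rm tilt}\,e^{-q_s^\top\Sigma_sq_s/2}\le2\,\mathbb E\exp\Big\{-\frac{g^\top\Sigma_sg}{2(\tau_s+s)}\Big\}\le2\det\Big(I+\frac{\Pi'\Sigma_s\Pi'}{\tau_s+s}\Big)^{-1/2}.$$
In the last step we conditioned on $g^\top u_s$ and used that a shift can only decrease this Gaussian integral.

On $\mathcal G_s$, for $a<r<s$, we have $|v_r^\top\Pi_sv_s|=|v_r^\top(I-\Pi_s)v_s|\le\rho$. Thus $\|\Pi'v_r\|^2\ge1-\rho-\rho^2/(1-\rho)\ge1-2\rho$. Apply concavity of the logarithm to each eigenvector of the compressed matrix:
$$\log\det\Big(I+\frac{\Pi'\Sigma_s\Pi'}{\tau_s+s}\Big)\ge\operatorname{tr}\Big\{\Pi'\log\Big(I+\frac{\Sigma_s}{\tau_s+s}\Big)\Big\}\ge(1-2\rho)\sum_{a<r<s}\log\Big(1+(1-\rho)\frac rs\frac{t_s^2}{t_r^2}\Big).$$
Use $\log(1+cx)\ge c\log(1+x)$ for $c\in[0,1]$, and take successive conditional expectations in (S17). This proves (S16).

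**Step 2: integration.** Round $\min\{\log(1/x_r),\beta\}$ down to a multiple $y_r$ of $1/K$. This splits the domain into at most $K^{CK}$ cells. On each cell, exactly $a$ of the $y_r$ are below $h$, and the integrand is at most $e^{CK}\exp(\sum_rk_ry_r/2)$.

Sorting the $y_r$ increasingly can only increase $\sum_rk_ry_r$. Haar measure is invariant under permuting columns, so (S16) applies with $t_r^2=e^{-y_r}$ in sorted order. Twice the logarithm of the cell's contribution is then at most
$$m\beta-\int_0^\beta P_{\#\{r:\,y_r\le z\}}\,dz-(1-3\rho)\sum_{a<r<s}\frac rs\,\phi(y_s-y_r)+CK .$$
The profile $(a,(y_r-h)_{r>a})$ has the same pair term, and its integral term exceeds this one by at most $mh$. Summing over cells proves the lemma. ∎

### E.2 Proof of Lemma 2

For $a=K$, take $u=1$. Otherwise put $\theta_r=0$ for $r\le a$. Let $\mathfrak m$ be the space of skew-symmetric matrices whose leading $a\times a$ block vanishes. It has dimension $d_a=\sum_{r>a}(r-1)$. On $\mathfrak m$, define
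$$\|A\|_\theta^2=\sum_r\theta_r\|Ae_r\|^2=\sum_{r<s}(\theta_r+\theta_s)A_{rs}^2,\qquad\Xi_X(A)=\sum_r\theta_r\|X_rAe_r\|^2+K^{-1}\|A\|_\theta^2 .$$
Set
$$u(X)=\exp\Big\{-\frac12\sum_r\theta_r\|X_re_r\|^2\Big\}\Big\{\frac{\det\Xi_X}{\prod_{r>a}(r-1)!}\Big\}^{1/2}.$$
Conjugation by $O(a)$ is an isometry of $\mathfrak m$ that preserves $\|\cdot\|_\theta$. So $u(XQ)$ depends only on $q_{a+1},\dots,q_K$. It is a function on $O(K)/O(a)$, which has volume $\prod_{r>a}|S^{r-1}|$.

**(i)** Replacing $X$ by $XQ^0$, assume $Q^0=I$. The ellipsoid $\{A:\Xi_X(A)\le d_a\}$ has volume at least $(2\pi e)^{d_a/2}/(CK\sqrt{\det\Xi_X})$. On it, $\|A\|_\theta\le K^{3/2}$ and $|A|\le K^{-13/2}$.

Since $\|(e^A-I-A)e_r\|\le|A|\,\|Ae_r\|$, the triangle inequality gives
$$\sum_r\theta_r\|X_re^Ae_r\|^2\le\big(1+\sqrt{d_a}+K^{-3}\big)^2\le d_a+CK .$$
Similarly $|\Xi_{Xe^A}^{1/2}-\Xi_X^{1/2}|\le K^{-4}\Xi_X^{1/2}$ pointwise on $\mathfrak m$. Hence $\det\Xi_{Xe^A}\ge\frac12\det\Xi_X$.

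The differential of $A\mapsto e^AO(a)$ is within $O(|A|)$ of the identity. On the ellipsoid, this map is therefore injective with Jacobian at least $1/2$. Its image lies in the neighborhood specified in (i). Integrating over the image and using (S1),
$$U_B(X)\ge e^{-CK}\prod_{r>a}\frac{(2\pi)^{(r-1)/2}}{|S^{r-1}|\sqrt{(r-1)!}}\ge K^{-CK}.$$

**(ii)** Since $Ae_r\perp e_r$, the form $\Xi_X$ does not involve $\mathcal Z(X)$. So the two factors of $u(X)$ are independent under $\mathbb P_0$. The first has mean $\prod_r(1+\theta_r)^{-k_r/2}$.

Expand $\det\Xi_X$ by the Cauchy–Binet formula and take expectations. In each surviving term, every coordinate $A_{rs}$ is assigned to one of the following, with no row used twice:

- a row of $X_r$, with weight $\theta_r$;
- a row of $X_s$, with weight $\theta_s$;
- its own diagonal term, with weight $(\theta_r+\theta_s)/K$.

Once these types are fixed, there are at most $\prod_{r>a}k_r!$ choices of rows. Thus
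$$\mathbb E_0\det\Xi_X\le(1+1/K)^d\prod_{r>a}k_r!\ \prod_{s>a}\prod_{r<s}(\theta_r+\theta_s).$$
Moreover, $\log\{k_r!/(r-1)!\}\le(k_r-r+1)\log(k_r+1)$, whatever the sign of $k_r-r+1$. By (S3) and admissibility, these terms sum over $r>a$ to at most $m\log(k_K+1)\le Cm\log K$. Consequently,
$$\prod_{r>a}\theta_r^{-k_r/2}\ \mathbb E_0\Big\{\frac{\det\Xi_X}{\prod_{r>a}(r-1)!}\Big\}^{1/2}\le K^{C(K+m)}e^{-\Omega/2}.\tag{S18}$$
Rotation invariance of $\mathbb P_0$ gives (ii).

**(iii)** Fix $Q$ and put $p_r=Q^\top e_r$. The rows of $\Lambda_rQ$ are $\mathcal N(0,I-p_rp_r^\top)$. Form $X'$ by replacing their components in $\operatorname{span}(e_r,p_r)$ with fresh standard Gaussians. Then $X'\sim\mathbb P_0$, and $X'$ is independent of $\mathcal Z(\Lambda Q)$.

The forms $\Xi_{\Lambda Q}$ and $\Xi_{X'}$ agree on $\{A:p_r^\top Ae_r=0\ \forall r\}$, a subspace of codimension at most $K$. Both are at least $K^{-1}\|\cdot\|_\theta^2$. When $\|\Lambda\|_F\le K^2$, the first is at most $2K^4\|\cdot\|_\theta^2$. Eigenvalue interlacing gives $\det\Xi_{\Lambda Q}\le(2K^5)^K\det\Xi_{X'}$.

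The exponential factor of $u(\Lambda Q)$ has mean
$$\prod_r\{1+\theta_r(1-Q_{rr}^2)\}^{-k_r/2}\le\prod_r\theta_r^{-k_r/2}\max(1-Q_{rr}^2,1/\theta_K)^{-k_r/2}.$$
Combine this with (S18), and integrate over $B$. ∎

### E.3 Proof of Lemma 3

**(i)** Let $n_i$ be the number of points in $[i,i+1)$. Then $\sum_in_i^2\le Cn$. The Cauchy–Schwarz inequality gives $\sum_in_in_{i+l}\le Cn$ for each $l$, which yields the first bound. Also $s-r\le(z_{rs}+2)\max_in_i\le C(z_{rs}+2)\sqrt n$. The second bound now follows from the first.

**(ii)** The function $\phi(|z|)$ is positive definite by Pólya's criterion. For $\kappa$, write
$$\frac1{1+e^{\sqrt t}}=\frac{e^{-\sqrt t/2}}{2\cosh(\sqrt t/2)}=\frac12e^{-\sqrt t/2}\prod_{i\ge1}\Big\{1+\frac t{(2i-1)^2\pi^2}\Big\}^{-1}.$$
Each factor is completely monotone in $t$, so by Bernstein's theorem the product is a mixture of exponentials. Setting $t=z^2+v^2$ and integrating over $v$ shows that $\kappa$ is a mixture of Gaussian kernels. Hence $\kappa$ is positive definite.

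We have $\int_0^\infty\phi=c_0$. In polar coordinates, $\int_0^\infty\kappa=\pi\int_0^\infty t(1+e^t)^{-1}dt=\pi c_0$.

Let $\psi$ be either kernel, and write $\langle\mu,\mu'\rangle=\iint\psi(|x-x'|)\,d\mu\,d\mu'$. Take $\mu=\sum_r\delta_{y_r}$, and let $\mu'$ be Lebesgue measure on $[y_1-\sqrt\ell,\ y_1+\ell+\sqrt\ell]$. By the Cauchy–Schwarz inequality,
$$\langle\mu,\mu\rangle\ge\frac{\langle\mu,\mu'\rangle^2}{\langle\mu',\mu'\rangle}\ge\frac{\big(2b\int_0^{\sqrt\ell}\psi\big)^2}{2(\ell+2\sqrt\ell)\int_0^\infty\psi}=(2-o(1))\frac{b^2}\ell\int_0^\infty\psi .$$
Subtract the diagonal term $b\psi(0)\le2b$ and divide by two. ∎
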